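# Replication Limits of Risk-averse Heteroscedastic Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse Bayesian optimization penalizes the mean of a black box by the sub-Gaussian variance-proxy of its noise. Existing guarantees for an unknown proxy assume *strictly* sub-Gaussian noise, and then two evaluations per input suffice. We show that this assumption cannot be removed, and we determine the cost of relaxing it. Suppose that each input may be evaluated $k$ times, and let $L=\ln(1/\epsilon)$. If $k\lesssim L^2/\ln L$, no budget suffices to find an $\epsilon$-optimal input. If $L^2\lesssim k\le\epsilon^{-2+\eta}$ for a fixed $\eta>0$, the optimal budget is $\exp(L^{3-o(1)})$. In particular, every fixed $k$ forces linear regret, with limiting slope $\exp(-k^{1/2+o(1)})$. The hard noise distributions are symmetric and nearly Gaussian. Both our lower and upper bounds come from relating the variance-proxy to the existence of a real root of a polynomial.

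## 1 Introduction

When a tuned system is deployed, a single bad outcome can matter as much as the average one. Makarova, Usmanova, Bogunovic and Krause [1] therefore propose to maximize $f(x)-\alpha\rho^2(x)$, where $f$ is the mean and $\rho^2$ is the variance-proxy of the noise. Both are unknown functions in reproducing kernel Hilbert spaces (RKHS). Their Bayesian optimization (BO) algorithm, RAHBO, evaluates each selected input $k$ times and regresses on the sample variances. For sufficiently smooth kernels, its regret bound is sublinear for every fixed $k\ge2$.

This guarantee assumes that the proxy *equals* the variance, a property called strict sub-Gaussianity. No such assumption is needed when the proxy is known [1, Proposition 1]. One might hope to remove it for an unknown proxy too, by computing a better statistic from each batch and pooling over nearby inputs.

In this paper, we show that this is impossible, even for noise whose proxy is easy to estimate from one long sample. We construct two families of instances that share their mean and variance functions. The noise is strictly sub-Gaussian in the first family only, and no input is near-optimal for both. Yet the two families generate identically distributed data unless some input is evaluated many times. With $L=\ln(1/\epsilon)$, our results are as follows.

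| Evaluations allowed per input | Total evaluations for accuracy $\epsilon$ |
|---|---|
| $k\le cL^2/\ln L$ | no finite number suffices |
| $CL^2\le k\le\epsilon^{-2+\eta}$ | between $\exp(c_\eta L^3/\ln L)$ and $\exp(CL^3)$ |
| $k\ge C\epsilon^{-2}$ | polynomial in $1/\epsilon$ |

**Related work.** Che et al. [2] extend the analysis of RAHBO to bounded adaptive replication and retain strictness. Replication-free learning of the noise variance is studied in [3]. Lower bounds for kernel bandits [4, 5] concern the mean, and those for mean-variance bandits [6] concern the variance. Both quantities have unbiased estimators from two samples, so these bounds do not capture the obstruction studied here.

Liu, Xu and Xing [7] estimate the proxy of a single distribution from an i.i.d. sample. They show that uniform consistency is impossible in general, and that nearly root-$n$ rates hold when the supremum defining the proxy is attained in a fixed interval. We work inside this favorable class. Casalaina-Martin et al. [8] show that coinciding mixtures of $k$-fold product laws obstruct elicitation from $k$ observations. We construct such mixtures for the variance-proxy, with nearly optimal separation.

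Our tools come from two areas. Moment-matching priors are standard in nonsmooth functional estimation [9, 10]. In complexity theory, Beigel, Reingold and Spielman [11] used Newman's rational approximation [12] to sign-represent intersections of halfspaces, and Sherstov [13] proved converse composition theorems. Our Lemma 3 is a real-variable bound of Sherstov's type, and our Lemma 4 applies the method of [11] to a Bezout matrix.

**Contributions.** We prove that bounded replication forces linear risk-averse regret once strictness is relaxed. We determine, up to a factor $\ln\ln(1/\epsilon)$, the number of replications at which accuracy $\epsilon$ becomes attainable. Up to the same factor, we determine the logarithm of the sample complexity in the middle row of the table. To our knowledge, these are the first bounds on the replication needed to optimize a variance-proxy.

## 2 Problem setting

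Let $\mathcal X=[0,1]^d$. An instance consists of a function $f$ and a measurable family $(Q_x)_{x\in\mathcal X}$ of zero-mean distributions. At step $t$, the learner picks $x_t$ and observes $y_t=f(x_t)+\xi_t$, where $\xi_t$ is a fresh draw from $Q_{x_t}$.

**Definition 1.** For a zero-mean sub-Gaussian $\xi\sim Q$, let $\psi_Q(\lambda)=2\lambda^{-2}\ln\mathbb E e^{\lambda\xi}$, with $\psi_Q(0)=\mathrm{Var}[\xi]$. The (optimal) *variance-proxy* of $Q$ is $\sup_\lambda\psi_Q(\lambda)$. We call $Q$ *$\Lambda$-regular* if this supremum is attained in $[-\Lambda,\Lambda]$.

Strict sub-Gaussianity is the case $\Lambda=0$. Noise bounded by $b$ with proxy $\rho^2$ is $(2b/\rho^2)$-regular, since $\psi_Q(\lambda)\le2b/|\lambda|$.

**Optimization objective.** Let $\rho^2(x)$ be the proxy of $Q_x$ and fix $\alpha>0$. Following [1], we maximize
$$\mathrm{MV}(x)=f(x)-\alpha\rho^2(x).$$
The proxy gives this objective its meaning as a tail guarantee: an evaluation at $x$ falls below $\mathrm{MV}(x)-r$ with probability at most $e^{-2\alpha r}$.

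**Performance metrics.** A possibly randomized, adaptive policy is *$k$-replicate* if it evaluates no input more than $k$ times. An input is $\epsilon$-optimal if its MV value is within $\epsilon$ of the maximum.

Let $T^*(\epsilon,k)$ be the least number of evaluations with which some $k$-replicate policy reports an $\epsilon$-optimal input with probability at least $3/4$ on every instance. Let $R^*(T,k)$ be the minimax value, over $k$-replicate policies, of
$$\mathbb E\sum_{t=1}^T\big[\max_x\mathrm{MV}(x)-\mathrm{MV}(x_t)\big].$$

**Regularity assumptions.** We fix Hölder continuous kernels $\kappa,\kappa^{var}$ and constants $\bar\varrho>\underline\varrho>0$. We consider all instances that satisfy the following.

**Assumption 1.** $\|f\|_\kappa\le\mathcal B_f$, $\|\rho^2\|_{\kappa^{var}}\le\mathcal B_{var}$, $\rho(x)\in[\underline\varrho,\bar\varrho]$, and every $Q_x$ is $\Lambda$-regular.

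For the lower bounds, this class must leave the optimizer in doubt.

**Assumption 2.** Some $v\in\mathcal H_{\kappa^{var}}$ with norm less than $\mathcal B_{var}$ and values in $(\underline\varrho^2,\bar\varrho^2)$ has two global minimizers $x',x''$, and some function in $\mathcal H_{\kappa^{var}}$ takes different values at them.

This holds for Matérn and squared exponential kernels once $\mathcal B_{var}$ is large enough. Their RKHSs are dense in $C(\mathcal X)$ and invariant under $x\mapsto\mathbf 1-x$, so they contain a symmetric $v$ in the required range that is not minimal at the center.

Throughout, $c,C>0$ may change from line to line and depend only on the fixed data of this section. We take $\epsilon$ smaller than such a constant and write $L=\ln(1/\epsilon)$.

## 3 Replication bounds

Section 3.1 treats two easy cases. Section 3.2 gives the lower bound, and Section 3.3 shows that it is nearly sharp. All proofs are in the Appendix.

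### 3.1 Warm up: Strict noise, or many replications

All our upper bounds compare the proxy with a threshold. A *$(k,V)$-test*, where $V\ge1$, is a family of statistics $Z_u(Y_1,\dots,Y_k)$, indexed by $u\in[0,\bar\varrho^2+1]$, such that
$$\mathbb EZ_u^2\le V,\qquad \mathbb EZ_u\le-1\ \text{ if }\rho^2\le u-\epsilon,\qquad \mathbb EZ_u\ge1\ \text{ if }\rho^2\ge u+\epsilon.$$
This must hold whenever the $Y_i$ are i.i.d. copies of $\xi+\nu$, where $|\nu|\le2\epsilon^2$ is a constant and $\xi$ is $\Lambda$-regular with proxy $\rho^2\le\bar\varrho^2$.

> **Algorithm 1** (Optimization from a test)
> 1. Partition $\mathcal X$ into $\epsilon^{-O(1)}$ cubes on which every admissible $f$ and $\rho^2$ varies by at most $\epsilon^2$.
> 2. In each cube, evaluate $N$ new inputs once each, and let $\hat f$ be the average.
> 3. In each cube, evaluate $N$ further new inputs $k$ times each. Subtract $\hat f$, and average $Z_u$ over these batches for each $u\in\epsilon\mathbb Z\cap[0,\bar\varrho^2+1]$.
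> 4. Let $\hat\rho^2$ be the least $u$ with a negative average, or $\bar\varrho^2$ if there is none.
> 5. Select a cube that maximizes $\hat f-\alpha\hat\rho^2$.

**Lemma 1.** *Given a $(k,V)$-test, Algorithm 1 with a suitable $N$ uses at most $kV\epsilon^{-C}$ evaluations. With probability at least $1-\epsilon$, every input in the selected cube is $C\epsilon$-optimal.*

**Proposition 1.** *Under Assumption 1, $T^*(\epsilon,k)\le\epsilon^{-C}$ if (i) $\Lambda=0$ and $k\ge2$, or (ii) $k\ge C\epsilon^{-2}$.*

These two baselines rest on the ideas of [1] and [7], respectively.

### 3.2 Lower bound for non-strict noise

We first build noise whose proxy records whether a hidden vector has a negative coordinate.

**Lemma 2.** *Let $\Lambda>0$, $m\ge1$, $\gamma\in(0,1]$ and $K=(Cm)^{Cm}/\gamma$. Suppose $\underline\varrho^2\le v\le v+s\le\bar\varrho^2$ and $s\le K^{-6}$. There are a Gaussian density $\varphi$ and symmetric distributions $Q_{v,s,\theta}$, for $\theta\in[-1,1]^m$, with variance $v$ and densities $(1+h_\theta)\varphi$, such that:*

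*(a) $h_\theta$ is a polynomial of degree at most two in $\theta$, and $\|h_\theta\|_\infty\le K^3s$.*

*(b) If $\min_j\theta_j\ge\gamma$, then $Q_{v,s,\theta}$ is strictly sub-Gaussian, so its proxy is $v$.*

*(c) If $\min_j\theta_j\le-\gamma$, then $Q_{v,s,\theta}$ is $\Lambda$-regular with proxy exactly $v+s$.*

The exact values in (b) and (c) are essential. They allow $\theta$ to vary freely with $x$ while $\rho^2$ remains a prescribed RKHS function. Next, we hide the negative coordinate from all polynomials of low degree.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $m\ge C_1$ and $n\ge1$ be integers, and let $\gamma=4^{-n}(mn)^{-2}$. There are finitely supported probability measures $\mu_0$ on $[\gamma,1]^m$ and $\mu_1$ on $\{\theta\in[-1,1]^m:\min_j\theta_j\le-\gamma\}$ that agree on all polynomials of total degree less than $\lfloor m/C_1\rfloor n$.*

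At accuracy $\epsilon$, we can afford $m\asymp L/\ln L$ and $n\asymp L$. This gives our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold with any $\Lambda>0$.*

*(i) If $k\le cL^2/\ln L$, then $T^*(\epsilon,k)=\infty$.*

*(ii) If $L_k:=\ln\frac1{\epsilon\sqrt k}\ge C$, then $T^*(\epsilon,k)\ge\exp(cL_k^3/\ln L_k)$.*

For $k\le\epsilon^{-2+\eta}$ we have $L_k\ge\eta L/2$. Polynomial sample complexity therefore requires $k\ge\epsilon^{-2+o(1)}$ for every $\Lambda>0$, although $k=2$ suffices at $\Lambda=0$.

**Scope of the lower bound.** As in [1], only $f$ and $\rho^2$ are assumed smooth. If all of $Q_x$ had a known modulus of continuity in total variation, nearby inputs could serve as replications [14].

The protocol of [1] also allows an input to be revisited in later rounds, and we count all such visits toward $k$. If the shape of the noise may change between rounds while $f$ and $\rho^2$ stay fixed, Theorem 1 holds for *all* policies that take at most $k$ samples per round (Appendix A.5).

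Finally, [1] assumes sub-Gaussian fluctuations of the sample variance. This fails for our examples, as it does for Gaussian noise. It is not the source of the hardness, since Proposition 1(i) does not use it.

### 3.3 A nearly optimal test with few replications

Conversely, polylogarithmic replication is enough for learnability. The proxy exceeds $u$ exactly when $e^{u\lambda^2/2}-\mathbb Ee^{\lambda\xi}$ is negative somewhere. After truncation, this is a question about the real roots of a polynomial, and the next lemma answers it in low degree. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 4.** *Let $n\ge2$ be even, $\vartheta\in(0,1/2]$ and $J=\ln(n/\vartheta)$. Write $q_a(z)=z^n+\sum_{j<n}a_jz^j$. There is a polynomial $F$ on $\mathbb R^n$, of degree at most $CnJ\ln n$ and weight at most $\exp(CnJ^2\ln n)$, such that whenever $\|a\|_1\le1/2$,*
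$$F(a)\le-1\ \text{ if }\min_{\mathbb R}q_a>\vartheta,\qquad F(a)\ge1\ \text{ if }\min_{\mathbb R}q_a<-\vartheta.$$

A polynomial of degree $k$ in the moments has an unbiased estimator from $k$ samples, which yields a test.

**Theorem 2.** *Under Assumption 1, if $k\ge CL^2$, then $T^*(\epsilon,k)\le\exp(CL^3)$.*

**Corollary 2.1.** *Let Assumptions 1 and 2 hold with $\Lambda>0$. For all $k\ge2$ and $T\ge3$,*
$$\frac{R^*(T,k)}T\ge c\max\Big\{e^{-C\sqrt{k\ln k}},\ k^{-1/2}e^{-C(\ln T\ln\ln T)^{1/3}}\Big\},$$
$$\frac{R^*(T,k)}T\le C\min\Big\{e^{-c\sqrt k}+e^{-c(\ln T)^{1/3}},\ k^{-1/2}+T^{-c}\Big\}.$$

Thus the regret is linear for every fixed $k$. When $k=\lceil T^a\rceil$ with $a>0$ small, it equals $T^{1-a/2+o(1)}$, even for the squared exponential kernel.

## 4 Conclusion

We have shown that no-regret guarantees with bounded replication do not extend from strictly sub-Gaussian noise to $\Lambda$-regular noise for any $\Lambda>0$. Accuracy $\epsilon$ becomes attainable at $(\ln\frac1\epsilon)^{2-o(1)}$ replications, and attainable at polynomial cost at $\epsilon^{-2+o(1)}$ replications. A factor $\ln\ln(1/\epsilon)$ remains between our bounds on the first threshold, and between our bounds on $\ln T^*$. Algorithm 1 establishes sharpness and is not intended for practical use.

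## A Appendix

Auxiliary notation is local to each subsection unless stated otherwise.

### A.1 Proof of Lemma 1

The partition exists because RKHS balls of Hölder kernels are uniformly Hölder. Fix a cube. By Chebyshev's inequality, $|\hat f-f|\le2\epsilon^2$ throughout the cube, except with probability at most $\bar\varrho^2/(N\epsilon^4)$.

Condition on such a value of $\hat f$. The batches in line 3 are independent, and the test applies to each of them. Let $\rho_-^2$ and $\rho_+^2$ be the infimum and supremum of $\rho^2$ on the cube. For $u\le\rho_-^2-\epsilon$, the average of $Z_u$ has mean at least $1$. For $u\ge\rho_+^2+\epsilon$, it has mean at most $-1$. Its variance is at most $V/N$, so in either case its sign is wrong with probability at most $V/N$.

If all these signs are right, then $|\hat\rho^2-\rho^2|\le3\epsilon$ on the cube. Take $N=\lceil V\epsilon^{-C}\rceil$ and a union bound over cubes and thresholds. With probability at least $1-\epsilon$, MV is estimated uniformly within $2\epsilon^2+3\alpha\epsilon$, which proves the claim. ∎

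### A.2 Proof of Proposition 1

For (i), $Z_u=\big(\frac12(Y_1-Y_2)^2-u\big)/\epsilon$ is a $(2,C\epsilon^{-2})$-test. For (ii), Step 1 expresses the comparison as a sign condition, Step 2 truncates it, and Step 3 estimates it. Let $Y=\xi+\nu$ be as in the definition of a test.

***Step 1:*** *On the sign condition.* Let $M(\lambda)=\mathbb Ee^{\lambda\xi}$, and define the entire function
$$G(\lambda)=\frac{e^{u\lambda^2/2}-M(\lambda)}{\lambda^2}.$$
For real $\lambda$, we have $M(\lambda)=e^{\psi(\lambda)\lambda^2/2}$ with $\psi\ge0$. By the mean value theorem, $G(\lambda)$ equals $(u-\psi(\lambda))/2$ times a factor of at least one. Hence
$$\rho^2\le u-\epsilon\ \Rightarrow\ \inf_{\mathbb R}G\ge\frac\epsilon2,\qquad \rho^2\ge u+\epsilon\ \Rightarrow\ \min_{[-\Lambda,\Lambda]}G\le-\frac\epsilon2.\tag{1}$$

***Step 2:*** *On truncation.* Expand
$$g(\lambda,Y):=\frac{e^{u\lambda^2/2}-e^{\lambda Y}+\lambda Y}{\lambda^2}=\sum_{j\ge0}c_j(Y)\lambda^j.$$
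For complex $\lambda$ with $|\lambda|=r\ge1$, sub-Gaussianity gives $\|g(\lambda,Y)\|_{L^2}\le e^{Cr^2}$. Cauchy's formula then gives
$$\|c_j(Y)\|_{L^2}\le e^{Cr^2}r^{-j}\qquad(r\ge1).\tag{2}$$

Let $n$ be the least even integer with $n\ge10L/\ln L$. Put $r_0=n^{1/4}$ and $G_n(\lambda)=\sum_{j<n}\mathbb E[c_j(Y)]\lambda^j$. As $\epsilon\to0$, we have $r_0^{-n}=\epsilon^{5/2+o(1)}$ and $e^{Cn}=\epsilon^{-o(1)}$.

By (2) with $r=r_0^2$, we have $|\mathbb Eg-G_n|\le2e^{Cn}r_0^{-n}$ on $|\lambda|\le r_0$. Moreover,
$$\mathbb Eg-G=\frac{\lambda\nu-(e^{\lambda\nu}-1)M(\lambda)}{\lambda^2}$$
has modulus at most $C\epsilon^2e^{Cr_0^2}$ on the circle $|\lambda|=r_0$, and hence inside it. Therefore, uniformly over $u$ and the admissible laws,
$$\sup_{|\lambda|\le r_0}|G_n(\lambda)-G(\lambda)|=o(\epsilon).\tag{3}$$

***Step 3:*** *On the plug-in test.* Form $\hat G$ from $G_n$ by replacing expectations with averages over $k_0$ samples. By (2) with $r=2\Lambda+1$,
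$$\mathbb E\sup_{[-\Lambda,\Lambda]}|\hat G-G_n|\le Ck_0^{-1/2}.$$
For $k_0=\lceil C\epsilon^{-2}\rceil$, the supremum is at most $\epsilon/4$ with probability at least $3/4$. Set $Z_u=2$ if $\min_{[-\Lambda,\Lambda]}\hat G<0$, and $Z_u=-2$ otherwise. By (1) and (3), this is a $(k_0,4)$-test. Lemma 1, with $\epsilon$ rescaled by a constant, gives both claims. ∎

### A.3 Proof of Lemma 2

Step 1 encodes $\theta$ in a polynomial, and Step 2 turns this polynomial into a distribution. Steps 3 and 4 compute the proxy.

***Step 1:*** *On the polynomial.* Set
$$\omega=\frac{\underline\varrho^2}{16m},\qquad z_j=\frac jm\min\Big\{\frac14,\,1-e^{-\omega\Lambda^2/2}\Big\}\quad(1\le j\le m),\qquad p_0=\frac{\gamma z_1}2.$$
Let $\ell_j$ be the Lagrange basis for the nodes $z_j$, and let $\pi(z)=\prod_j(z-z_j)$. Define
$$p(z)=p_0+z\Big[(1-p_0)\frac{\pi(z)^2}{\pi(1)^2}+(1-z)\sum_j\theta_j\ell_j(z)^2\Big].\tag{4}$$
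Since $p(1)=1$ and $\deg p\le2m+1$, we can write
$$1-p(z)^2=\sum_{j=1}^{4m+2}b_j(1-z)^j,$$
where each $b_j$ has degree at most two in $\theta$.

As polynomials in $1-z$, the factors $z$ and $z-z_j$ have weight at most two. Weight is submultiplicative, the nodes are $c/m^2$-separated, and $\pi(1)\ge(3/4)^m$. It follows that $\sum_j|b_j|\le(Cm)^{Cm}$.

If $\min_j\theta_j\ge\gamma$, then
$$p(z)\ge p_0+\beta z\ \text{ on }[0,1],\qquad\text{where }\beta:=\tfrac12\min\{\gamma/m,\,16^{-m}\}.\tag{5}$$
For $z\le1/2$, this follows from the second term in the bracket in (4), because $\sum_j\ell_j=1$ implies $\sum_j\ell_j^2\ge1/m$. For $z\ge1/2$, it follows from the first term, because $\pi(z)/\pi(1)\ge4^{-m}$.

Choose the constant in $K$ so that, for all $\theta$,
$$K\ge\max\Big\{5,\ \frac1{p_0},\ \frac1\beta,\ \frac1\omega,\ C_2m\sum_j|b_j|\Big\},$$
where $C_2\ge1$ is specified in Step 2. Put $\delta=s/p_0^2$. Then $\delta\le K^2s\le K^{-4}\le\omega/2$.

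***Step 2:*** *On the density.* Let $\varphi_w$ be the $\mathcal N(0,w)$ density and let $u=v+s-\delta$. Define
$$(1+h_\theta)\varphi_u:=\varphi_u+\sum_{j=1}^{4m+2}b_j\big(\varphi_{u+\delta-j\omega}-\varphi_{u-j\omega}\big).$$
All variances in the sum lie in $[\underline\varrho^2/2,\,u-\omega/2]$. For $w$ in this interval,
$$\frac{|\partial_w\varphi_w(\xi)|}{\varphi_u(\xi)}\le C(1+\xi^2)e^{-c\omega\xi^2}\le C_2m,$$
where $C_2$ depends only on $\underline\varrho$ and $\bar\varrho$. Hence $\|h_\theta\|_\infty\le K\delta\le K^3s<1$. We have therefore defined a symmetric probability density, continuous in $(v,s,\theta)$, that satisfies (a).

Write $t=\lambda^2/2$ and $z=1-e^{-\omega t}$. The moment generating function is
$$M(\lambda)=e^{ut}+(1-p(z)^2)\big(e^{(u+\delta)t}-e^{ut}\big)=e^{(v+s)t}\Big[1-p(z)^2\big(1-e^{-\delta t}\big)\Big].\tag{6}$$
Expanding at $t=0$ shows that the variance is $v+s-p_0^2\delta=v$.

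***Step 3:*** *On a negative coordinate.* By (6), the proxy is at most $v+s$. If $\theta_j\le-\gamma$, then
$$p(z_j)=p_0+z_j(1-z_j)\theta_j<0<p(0).$$
So $p$ has a root in $(0,z_j)$, which corresponds to some $\lambda\in(0,\Lambda)$. At this $\lambda$ we have $M(\lambda)=e^{(v+s)\lambda^2/2}$, which proves (c).

***Step 4:*** *On strictness.* Suppose $\min_j\theta_j\ge\gamma$. Put $a=p_0^2\le1/2$ and $w=1-e^{-\delta t}$. By (6), the inequality $M(\lambda)\le e^{vt}$ is equivalent to $1-p(z)^2w\le(1-w)^a$.

In the binomial series of $(1-w)^a$, the coefficients of order at least two are negative and sum to $a-1$. Thus $(1-w)^a\ge1-aw-(1-a)w^2$, and it suffices to prove
$$p(z)^2\ge a+(1-a)w.\tag{7}$$
If $\omega t\le K$, then $z\ge\omega t/(1+\omega t)\ge\omega t/(2K)$. By (5),
$$p(z)^2\ge a+2p_0\beta z\ge a+K^{-4}t\ge a+\delta t\ge a+w.$$
If $\omega t>K$, then $Ke^{-K/2}\le1/2$ gives
$$1-p(z)^2\le Ke^{-\omega t}\le\tfrac12e^{-\omega t/2}\le(1-a)(1-w).$$
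In both cases (7) holds, which proves (b). ∎

### A.4 Proof of Lemma 3

Step 1 chooses a measure on the negative half-line. Step 2 transfers it to the positive half-line by interpolation, and Step 3 transfers the absolute value of the result back. Step 4 combines these measures, adapting the dual method of [13]. The use of square nodes follows [15]. All constants in this subsection are absolute.

***Step 1:*** *On the negative nodes.* Let $a_j=4^j$ for $1\le j\le n$, and let $\pi(z)=\prod_j(z+a_j)$. Let $A$ be the measure with mass $A_j=\sqrt{a_j}/\pi(a_j)$ at $-a_j$. Let $\ell_j$ be the Lagrange basis for the nodes $-a_1,\dots,-a_n$.

The product $\prod_{i\ge1}\frac{4^i+1}{4^i-1}$ converges, so
$$\prod_{l\ne j}|a_l-a_j|\ge c\prod_{l\ne j}(a_l+a_j)=\frac{c\,\pi(a_j)}{2a_j}.$$
Consequently, for $z>0$,
$$|\ell_j(z)|\le C\frac{a_j\,\pi(z)}{(z+a_j)\,\pi(a_j)}.\tag{8}$$
Since $\sqrt{a_ia_j}/(a_i+a_j)\le2^{-|i-j|}$, this implies
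$$\sum_iA_i|\ell_j(a_i)|\le CA_j\sum_i\frac{\sqrt{a_ia_j}}{a_i+a_j}\le CA_j.\tag{9}$$

***Step 2:*** *On transfer to the positive side.* Let $N=mn$ and $z_r=4^{n+1}r^2$ for $1\le r\le N$. Let $(\tilde\ell_z)_{z\in\mathcal Z}$ be the Lagrange basis for $\mathcal Z=\{a_1,\dots,a_n,z_1,\dots,z_N\}$. Define a signed measure on $\mathcal Z$ by $A'(z)=\int\tilde\ell_z\,dA$. Then $A'$ and $A$ agree on polynomials of degree at most $N$.

Because $a_i\le z_r/(4r^2)$ for all $i$ and $r$,
$$|\tilde\ell_{a_j}(-a_i)|=|\ell_j(a_i)|\prod_r\frac{z_r+a_i}{z_r-a_j}\le C|\ell_j(a_i)|.$$
For the remaining nodes, we use
$$\prod_{l\le N,\ l\ne r}\frac{l^2}{|l^2-r^2|}=\frac{2(N!)^2}{(N-r)!\,(N+r)!}\le2$$
to obtain
$$|\tilde\ell_{z_r}(-a_i)|=\frac{\pi(a_i)}{\prod_j(z_r-a_j)}\prod_{l\ne r}\frac{z_l+a_i}{|z_l-z_r|}\le C\frac{\pi(a_i)}{\pi(z_r)}.$$
By (9) and $\sum_i\sqrt{a_i}\le2\sqrt{a_n}$, the measure $B:=|A'|$ therefore satisfies
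$$B(a_j)\le CA_j,\qquad B(z_r)\le C\sqrt{a_n}/\pi(z_r).\tag{10}$$

***Step 3:*** *On transfer back.* Define a signed measure on the negative nodes by $B'(-a_j)=\int\ell_j\,dB$. Then $B-B'$ annihilates polynomials of degree less than $n$. By (8)–(10),
$$|B'(-a_j)|\le CA_j+C\frac{a_j\sqrt{a_n}}{\pi(a_j)}\sum_r\frac1{z_r}\le CA_j\Big(1+\sqrt{a_j/a_n}\Big).$$
Thus $|B'|\le C_1A$ for an absolute constant $C_1\ge1$.

***Step 4:*** *On the product measures.* Let $q=\lfloor m/C_1\rfloor$. For $I\subseteq[m]$, form the product measure with factor $B-B'$ on the coordinates in $I$ and factor $B$ elsewhere. Let $\Phi$ be its average over a uniformly random $I$ of size $q$. A monomial of degree less than $qn$ has exponent less than $n$ in some coordinate of $I$, so $\Phi$ annihilates it. Set
$$\tilde\mu_0=(A'+B)^{\otimes m},\qquad\tilde\mu_1=(A+B)^{\otimes m}-\Phi.$$
These measures agree on polynomials of degree less than $qn\le N$. In particular, they have the same positive total mass. Also, $\tilde\mu_0$ is nonnegative and supported on $\mathcal Z^m$.

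At a point $\theta$ whose negative coordinates form the set $S$,
$$\Phi(\theta)=\Pr(S\subseteq I)\prod_{j\in S}\big(-B'(\theta_j)\big)\prod_{j\notin S}B(\theta_j).$$
Since $\Pr(S\subseteq I)\le(q/m)^{|S|}\le C_1^{-|S|}$, we get $|\Phi|\le(A+B)^{\otimes m}$. When $S=\emptyset$, we have $\Phi(\theta)=(A+B)^{\otimes m}(\theta)$. Hence $\tilde\mu_1$ is nonnegative and charges only points with a negative coordinate.

Normalize both measures and divide all coordinates by $z_N$. As $a_1/z_N=\gamma$, the supports are as claimed. ∎

### A.5 Proof of Theorem 1

Step 1 chooses two incompatible proxy functions, and Step 2 realizes them. Step 3 compares the observations at one input. Step 4 handles adaptive policies.

***Step 1:*** *On the two objectives.* Take $v,x',x''$ from Assumption 2, and choose $g\in\mathcal H_{\kappa^{var}}$ with $g(x')-g(x'')=1$. By adding a multiple of $v$, we may assume $g\ge0$. Set
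$$f=0,\qquad v_0=v-\frac{3\epsilon}\alpha g,\qquad v_1=v+\frac{3\epsilon}\alpha g,\qquad s=v_1-v_0\in[0,C\epsilon].$$
For small $\epsilon$, both $v_i$ satisfy the norm and range constraints. At any $x$, the suboptimality gaps for the objectives $-\alpha v_0$ and $-\alpha v_1$ sum to at least
$$\alpha\big[2v(x)-v_0(x')-v_1(x'')\big]\ge3\epsilon.$$
So no input is $\epsilon$-optimal for both.

***Step 2:*** *On the parameters.* Let $\bar L=L$ in case (i) and $\bar L=L_k$ in case (ii). Apply Lemma 3 with $m=\lfloor c_0\bar L/\ln\bar L\rfloor$ and $n=\lfloor c_0\bar L\rfloor$. For a small constant $c_0$ and large $\bar L$, the number $K$ in Lemma 2 satisfies
$$\ln K=Cm\ln(Cm)+n\ln4+2\ln(mn)\le\bar L/7.$$
Thus $s(x)\le Ce^{-\bar L}\le K^{-6}$, and $Q_{x,\theta}:=Q_{v_0(x),s(x),\theta}$ is defined. For $\theta$ in the support of $\mu_i$, it is $\Lambda$-regular with proxy $v_i(x)$.

Let $D$ be the largest integer with $2D<\lfloor m/C_1\rfloor n$. Then $D\ge c\bar L^2/\ln\bar L$.

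***Step 3:*** *On one batch.* Fix $x$ and let $P_{x,i}=\int Q_{x,\theta}^{\otimes k}\,d\mu_i(\theta)$. Relative to $\varphi^{\otimes k}$, the density of $P_{x,1}-P_{x,0}$ is $\sum_{S\subseteq[k]}H_S$, where
$$H_S=\int\prod_{j\in S}h_\theta(\xi_j)\,d(\mu_1-\mu_0)(\theta).$$
The integrand has degree at most $2|S|$ in $\theta$, so $H_S=0$ for $|S|\le D$. Write $\Delta=\sup_x\mathrm{TV}(P_{x,0},P_{x,1})$. In case (i) we have $k\le D$, and hence $\Delta=0$.

In case (ii), put
$$\zeta=\sqrt k\,K^3\sup_xs(x)\le Ce^{-4\bar L/7}\le e^{-\bar L/2}.$$
The functions $H_S$ are orthogonal in $L^2(\varphi^{\otimes k})$, because $\int h_\theta\varphi=0$. They satisfy $\|H_S\|_\infty\le2(\zeta/\sqrt k)^{|S|}$. By the Cauchy–Schwarz inequality,
$$\Delta^2\le\sum_{j>D}\binom kj\frac{\zeta^{2j}}{k^j}\le\zeta^{2D}\sum_{j\ge2}\frac1{j!}\le e^{-D\bar L}.\tag{11}$$

***Step 4:*** *On adaptive policies.* Suppose that a $k$-replicate policy with $T$ evaluations succeeds with probability at least $3/4$ on every instance. Define experiment $\mathcal E_i$ as follows. When an input $x$ is first queried, draw a new list of $k$ values from $P_{x,i}$, and answer successive queries at $x$ from this list.

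We claim that in $\mathcal E_i$ the policy reports an $\epsilon$-optimal input for $-\alpha v_i$ with probability at least $3/4$. Partition $\mathcal X$ into finitely many cubes of diameter at most $r$. Draw an independent $\theta\sim\mu_i$ for each cube, and use the noise $Q_{x,\theta}$ on that cube. Every realization is an admissible instance with $\rho^2=v_i$.

The run on this random instance can be coupled with $\mathcal E_i$ until two distinct queried inputs fall in the same cube. In $\mathcal E_i$, the finitely many distinct queried inputs are at positive distance from each other. The probability that the coupling fails therefore tends to zero as $r\to0$, which proves the claim.

By Step 1, the laws of the reported input in $\mathcal E_0$ and $\mathcal E_1$ are at total variation distance at least $1/2$. On the other hand, we can use the same internal randomness in both experiments and couple each new list maximally. This bounds the distance by $T\Delta$.

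Hence $T\Delta\ge1/2$, which is impossible in case (i). In case (ii), (11) gives $T\ge\frac12e^{D\bar L/2}$, as required. ∎

If the noise may change between rounds, draw an independent $\theta\sim\mu_i$ for each round instead of each cube. The same coupling then applies with no restriction on revisits.

### A.6 Proof of Lemma 4

We perturb $q=q_a$ by a constant $t\in[-\vartheta,\vartheta]$. In the first case of the lemma, $q+t$ has no real root, and in the second it has at least two. Step 1 shows that the roots are well conditioned for most $t$. Step 2 counts the real roots by a signature, Step 3 approximates this count rationally, and Step 4 averages over $t$.

Set $\eta=(\vartheta/n)^{C_0}$, where $C_0$ is a large absolute constant.

***Step 1:*** *On conditioning.* Since $\|a\|_1+|t|\le1$, all roots $z_1(t),\dots,z_n(t)$ of $q+t$ lie in the closed unit disc. Away from finitely many $t$, they are simple and can be labeled smoothly, with $z_l'(t)=-1/q'(z_l(t))$.

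Every root satisfies $\operatorname{Im}q(z)=0$, and a simple root determines the pair $(l,t)$. The function $\operatorname{Im}q(x+iy)$ is a nonzero polynomial of degree at most $n$. So for all but finitely many $x$, at most $n$ such pairs $(l,t)$ have $\operatorname{Re}z_l(t)=x$. The area formula gives $\sum_l\int|\operatorname{Re}z_l'|\,dt\le2n$. The same argument applies to the imaginary parts, so
$$\sum_l\int_{-\vartheta}^{\vartheta}\frac{dt}{|q'(z_l(t))|}\le4n.$$
Hence $E=\{t:\min_l|q'(z_l(t))|<\eta\}$ has measure at most $4n\eta$.

***Step 2:*** *On the Bezout matrix.* For $P=q+t$, define the real symmetric $n\times n$ matrix $H$ by
$$\sum_{i,j=0}^{n-1}H_{ij}z^iw^j=\frac{P(z)P'(w)-P(w)P'(z)}{z-w}=\sum_l\frac{P(z)}{z-z_l}\cdot\frac{P(w)}{w-z_l}.$$
Its entries are polynomials in $(a,t)$ of degree at most two and weight at most $n^C$. We have $H=\sum_lu_lu_l^\top$, where $u_l$ is the coefficient vector of $P(z)/(z-z_l)$. Synthetic division bounds the entries of $u_l$ by two in modulus, so $\|H\|\le4n^2$.

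Let $t\notin E$, and let $U=(z_l^i)_{l,i}$ be the Vandermonde matrix. Then $UHU^\top=\mathrm{diag}(q'(z_l)^2)$ and $\|U\|\le n$, which gives $\|H^{-1}\|\le n^2/\eta^2$. The eigenvalues of $S:=H/(4n^2)$ thus have moduli in $[\eta^2/(4n^4),1]$.

For such $t$, the $u_l$ are linearly independent. A real root contributes one positive square to the quadratic form of $H$. A conjugate pair contributes one positive and one negative square. This recovers Hermite's theorem: the sum of the signs of the eigenvalues of $S$ is the number of real roots.

***Step 3:*** *On rational approximation.* Let $I=\lceil\log_2(4n^4/\eta^2)\rceil$, and let $r$ be the least even integer with $3^r\ge4n$. Following [11, 12], set
$$N(x)=\prod_{j=0}^I(x+2^{-j})^r,\qquad N_\pm(x)=N(x)\pm N(-x).$$
On $\mathbb R$, we have $N_+\ge N(0)>0$ and $|N_-/N_+|\le1$.

For $x\in[2^{-I},1]$, each ratio $|x-2^{-j}|/(x+2^{-j})$ is at most one, and some ratio is at most $1/3$. Thus $0\le N(-x)/N(x)\le1/(4n)$. It follows that $N_-/N_+$ is within $1/(2n)$ of the sign function when $2^{-I}\le|x|\le1$.

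Define
$$W=\det N_+(S)\ge N(0)^n,\qquad\tau=\operatorname{tr}\big(N_-(S)N_+(S)^{-1}\big)-1.$$
Let $\sigma=-1$ in the first case of the lemma and $\sigma=1$ in the second. Then $\sigma\tau\ge1/2$ outside $E$, and $|\tau|\le n+1$ everywhere. By the adjugate formula, $W$ and $W\tau$ are polynomials in $(a,t)$ of degree at most
$$D:=2nr(I+1)\le CC_0\,nJ\ln n.$$

***Step 4:*** *On averaging.* Fix $a$. Markov's polynomial inequality states that $\max|W'|\le D^2\vartheta^{-1}\max|W|$ on $[-\vartheta,\vartheta]$. So $W$ is at least half its maximum on an interval of length $\vartheta/(2D^2)$, and $\max W\le4D^2\vartheta^{-1}\int W\,dt$. Together with Step 1, this gives
$$\sigma\int W\tau\,dt\ge\Big(\frac12-\frac{16n(n+2)D^2\eta}{\vartheta}\Big)\int W\,dt.$$
The subtracted term is at most $CC_0^2(n/\vartheta)^{8-C_0}$. Since $n/\vartheta\ge4$, it is at most $1/4$ when $C_0$ is large. Therefore the polynomial
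$$F(a):=\frac2{\vartheta N(0)^n}\int_{-\vartheta}^{\vartheta}W\tau\,dt$$
satisfies $\sigma F(a)\ge1$ and has degree at most $D$.

Expanding the matrix products and determinants shows that $W\tau$ has weight at most $n^{CD}$. Integration multiplies the weight by at most $2\vartheta$, and $N(0)^{-n}\le2^{DI}$. Since $I\le CJ$ and $\ln n\le J$, the weight of $F$ is at most $e^{CDJ}$. ∎

### A.7 Proof of Theorem 2

We use $n,r_0,c_j,G_n$ from Appendix A.2. For $j<n$, let $A_j(Y)=2^{-n}r_0^jc_j(Y)$ and $a_j=\mathbb EA_j(Y)$. By (2) with $r=2r_0$,
$$\|a\|_1\le\sum_{j<n}\|A_j(Y)\|_{L^2}\le2^{1-n}e^{C\sqrt n}\le\tfrac12.\tag{12}$$
Also, $2^nq_a(z)=(2z)^n+G_n(r_0z)$. Put $\vartheta=2^{-n}\epsilon/4$.

If $\rho^2\le u-\epsilon$, then (1) and (3) give $q_a>\vartheta$ on $[-1,1]$. Outside this interval, $q_a(z)\ge z^n/2>\vartheta$.

If $\rho^2\ge u+\epsilon$, choose $|\lambda|\le\Lambda$ with $G(\lambda)\le-\epsilon/2$. Since $(2\Lambda/r_0)^n=o(\epsilon)$, we obtain $q_a(\lambda/r_0)<-\vartheta$.

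Now apply Lemma 4. Both $J$ and $n\ln n$ are at most $CL$, so $F$ has degree at most $k_0=\lceil CL^2\rceil$ and weight at most $e^{CL^3}$. Define $Z_u$ by replacing each monomial $a_{j_1}\cdots a_{j_l}$ of $F$ with $A_{j_1}(Y_1)\cdots A_{j_l}(Y_l)$.

By independence, $\mathbb EZ_u=F(a)$. By independence and (12), each product has $L^2$ norm at most one, so $\|Z_u\|_{L^2}\le e^{CL^3}$. Thus $(Z_u)$ is a $(k_0,e^{CL^3})$-test. Lemma 1, with $\epsilon$ rescaled by a constant, completes the proof. ∎

### A.8 Proof of Corollary 2.1

Suppose that a policy has expected regret at most $T\epsilon/4$ on every instance. By Markov's inequality, a uniformly chosen one of its $T$ queries is $\epsilon$-optimal with probability at least $3/4$. Hence $R^*(T,k)\ge T\epsilon/4$ whenever $T<T^*(\epsilon,k)$. The two lower bounds follow from Theorem 1(i) with $L=C\sqrt{k\ln k}$, and from Theorem 1(ii) with $L_k=C(\ln T\ln\ln T)^{1/3}$.

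For the upper bounds, run Algorithm 1 and spend the remaining budget on new inputs in the selected cube. If the algorithm uses at most $\sqrt T$ evaluations, the expected regret is at most $C(\sqrt T+\epsilon T)$. Use either the test of Theorem 2 with $L=c\min\{\sqrt k,(\ln T)^{1/3}\}$, or the test of Proposition 1(ii) with $\epsilon=Ck^{-1/2}+T^{-c}$. If the chosen $\epsilon$ is too large for these results to apply, the bound holds because MV is uniformly bounded. ∎
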